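# The Computational Cost of Calibration on Sparse Subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni, Smorodinsky and Vohra showed that, with finitely many outcomes, one randomized forecasting scheme can be calibrated on every subsequence selected by a Turing machine, however sparse. No such scheme is computable. We show that an oracle computes one if and only if the oracle is high or has PA degree.

Our main result measures the price of sparseness. Say that a scheme meets the floor $g$ if it is calibrated on all computable checking rules once cumulative errors of order $o(g(T))$ in the first $T$ periods are forgiven. Floors are computable and nondecreasing, with $1\le g(T)\le T$ and $g(2T)=O(g(T))$. For every floor $g$ we construct an oracle that computes a scheme meeting a floor $h$ if and only if $g=O(h)$. Thus every lowering of the floor by more than a constant factor requires strictly more computing power. We also construct an oracle that suffices for every unbounded floor, but not for the original theorem.

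> "That which is wanting cannot be numbered." Ecclesiastes 1:15.

## 1 Introduction

A forecaster who announces probabilities can be audited. The auditor uses a checking rule to select some periods, and compares the average forecast in those periods with the frequencies of the outcomes. Sandroni, Smorodinsky and Vohra (2003), henceforth SSV, prove that a single randomized scheme passes any given countable collection of such audits on every sequence of outcomes.

Two features make their theorem strong. The collection may contain every rule that a Turing machine can execute. Moreover, a rule counts as soon as it selects infinitely many periods, whereas the criterion of Foster and Vohra (1998) disregards subsequences of density zero. As far as existence is concerned, the second feature is free. We ask whether it is also free for the forecaster who must run the scheme.

That forecaster cannot be a Turing machine. If she were, the auditor could calculate her mean forecast after any sequence of outcomes. Suppose that outcome 1 occurs exactly when its mean forecast is at most one half, as below.

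| mean forecast of outcome 1 | 0.5 | 0.7 | 0.6 | 0.3 | 0.4 | 0.8 |
|---|---|---|---|---|---|---|
| outcome | 1 | 0 | 0 | 1 | 1 | 0 |

One computable rule selects the periods of low forecasts, and another selects the rest. The forecaster fails at least one of the two audits.

So the forecaster needs outside information. As usual, we model it as an *oracle*, an infinite table that her machine may consult. A list of all computable rules is enough. Our first result is that nothing less will do: such a list can be extracted from any scheme that passes all computable audits.

Now make the auditor more lenient. Fix a function $g$, called a floor, and forgive cumulative errors that are negligible compared with $g(T)$ after $T$ periods. The floor $g(T)=T$ gives the criterion of Foster and Vohra, and $g(T)=1$ gives that of SSV. Between them lie $\sqrt T$, $\log T$, and so on.

One might expect these criteria to be equally demanding of the oracle. The class of computable rules is closed under computable changes of the clock, and a sparse subsequence becomes dense when the clock is changed. Our main result is that the opposite is true. Among computable floors satisfying a mild growth condition, every floor $g$ has an oracle that suffices for the floor $h$ exactly when $g=O(h)$.

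In particular, there is a scheme that passes all computable audits in the sense of Foster and Vohra, but from which no algorithm obtains a scheme meeting any floor $h(T)=o(T)$. This holds even if the algorithm may consult the scheme on arbitrary histories and has unlimited time.

The reason is roughly as follows. A forecaster who is forgiven $o(g(T))$ can hedge over $2^{o(g(T))}$ candidates for the auditor's rule, without knowing which is right. We give her lists of candidates of this size. Many short lists can be merged into one admissible list, and we use this to prevent any program from extracting the sharper information that a lower floor requires.

### 1.1 Related Literature

Dawid (1982, 1985) proposed calibration, and then calibration on all computable subsequences, as a criterion for forecasts. The diagonal argument above is that of Oakes (1985). Foster and Vohra (1998) showed that randomized forecasts can be calibrated. Lehrer (2001) treated countably many outcome-based rules, and SSV combined the two results. Our Lemma A1 is an effective variant of their minimax construction, using capital processes in the manner of Vovk and Shafer (2005).

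V'yugin (2008) shows that computable randomized forecasters fail computable checking rules. Fortnow and Vohra (2009) and Hu and Shmaya (2013) design tests that computationally limited forecasters cannot manipulate. Foster, Rakhlin, Sridharan and Tewari (2011) and Collina, Lu, Noarov and Roth (2026) bound the calibration error for families of rules that are given to the forecaster. To our knowledge, the dependence of the required oracle on sparseness has not been studied.

Proposition 1 is a short reduction to a theorem of Jockusch (1972). One step uses the link between prediction and enumeration found by Bārzdiņš and Freivalds (1972). Propositions 2 and 3 use forcing with effectively closed sets, which goes back to Jockusch and Soare (1972). The idea of defeating a program by merging candidate oracles is borrowed from Greenberg, Miller and Nies (2021), who separate certain covering properties from PA degree. Proposition 3 is close in spirit to their work. Sequences of short lists are known in set theory as slaloms, and Goldstern and Shelah (1993) separate cardinal invariants according to the sizes of the lists. Our main contribution is the exact hierarchy in Proposition 2.

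## 2 Definitions and Results

Let $S=\{0,\dots,n-1\}$, $n\ge2$, be the set of outcomes. A *word* is a finite sequence of outcomes, and a *path* is an infinite one. They are *binary* if they use only 0 and 1. We write $s^t=(s_1,\dots,s_t)$, $|u|$ for the length of $u$, and $1^j$ for the word of $j$ ones.

A forecast is an element of $\Delta(S)$. The forecast of $s_t$ is denoted by $f_t$. Let $I(y)$ be the unit vector of the outcome $y$, and let $\|\cdot\|$ be the maximum norm.

**Definition 1** A *forecasting scheme* assigns a distribution of the next forecast to each finite history of outcomes and forecasts. An oracle $A$ *computes* the scheme if these distributions have finite support, rational forecasts and rational weights, and a Turing machine with access to $A$ outputs them given the history.

As in SSV, the path is fixed independently of the realized forecasts. Hence the distribution of $f_t$ depends only on $s^{t-1}$. We call its expectation the *mean forecast* after $s^{t-1}$. An oracle that computes the scheme also computes this distribution and its expectation. Section 3.2 considers real-valued forecasts.

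**Definition 2** An *outcome-based checking rule* is a set $C$ of words. It is *active* in period $t$ if $s^{t-1}\in C$. It is a *calendar rule* if membership depends only on the length of the word. For $D\subseteq\Delta(S)$, the *forecast-based checking rule* $C^D$ is active in period $t$ if $s^{t-1}\in C$ and $f_t\in D$. It is *computable* if $C$ and the set of rational points of $D$ are decidable.

Thus a rule selects a period before its outcome is seen. We identify $C$ with $C^{\Delta(S)}$. For a given rule, let $N_T$ be the number of active periods up to $T$, and let

$$E_T=\sum_{t\le T,\ t\text{ active}}\bigl(I(s_t)-f_t\bigr).$$

**Definition 3** A *floor* is a computable, nondecreasing, integer-valued function $g$ on the positive integers with $1\le g(T)\le T$ and $g(2T)=O(g(T))$. A scheme *$g$-calibrates* a rule on a path if, almost surely, either $N_T$ is bounded or

$$\frac{\|E_T\|}{\max\{N_T,\,g(T)\}}\longrightarrow0 .$$

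If no path is mentioned, this is required on every path. A scheme is *$g$-universal* if it $g$-calibrates every computable forecast-based checking rule.

Calibration in the sense of SSV is 1-calibration. If $g=O(h)$, every $g$-universal scheme is $h$-universal. Our lower bounds establish a strong form of failure.

**Definition 4** A scheme is *$h$-refuted* if there are a path, an outcome $y$ and a computable outcome-based rule such that:

1. the rule is active infinitely often, and $\limsup N_T/h(T)>0$;
2. in every active period $y$ occurs, although the mean forecast of $y$ is at most $1/2$.

In this situation the $y$-coordinate of $E_T$ has expectation at least $N_T/2$. By bounded convergence, the scheme does not $h$-calibrate the rule.

An oracle is *high* if it computes a function that eventually exceeds each computable function. It has *PA degree* if it computes a total $\{0,1\}$-valued extension of every partial computable $\{0,1\}$-valued function.

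**Proposition 1** *The following are equivalent for an oracle $A$.*

1. *$A$ computes a 1-universal scheme.*
2. *$A$ computes a scheme that 1-calibrates every computable outcome-based rule.*
3. *$A$ computes a scheme that 1-calibrates, on every computable path, every computable rule $C^D$ in which $C$ is a calendar rule.*
4. *$A$ is high or has PA degree.*

*If these conditions fail, every scheme computed by $A$ is 1-refuted.*

The next proposition is the main result.

**Proposition 2** *For every floor $g$ there is an oracle $A$ such that, for every floor $h$:*

1. *if $g=O(h)$, then $A$ computes an $h$-universal scheme;*
2. *otherwise, every scheme computed by $A$ is $h$-refuted.*

So the floors are ordered by difficulty exactly as they are ordered by growth, with lower floors being harder. The positive half covers forecast-based rules, while the negative half needs only outcome-based ones.

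**Example 1** Take $g(T)=T$, and let $\zeta$ be a $g$-universal scheme computed by the oracle of Proposition 2. Then $\zeta$ is calibrated on every computably selected subsequence of positive lower density. Any scheme computable from $\zeta$ is computable from the oracle. Hence, on some path, it is wrong by at least one half in the mean at every activation of some computable rule, and this rule satisfies $\limsup N_T/T^{0.99}>0$.

The last result shows that the criterion of SSV is harder than all the unbounded floors together.

**Proposition 3** *There is an oracle $A$, neither high nor of PA degree, with the following properties.*

1. *For each unbounded floor $g$, $A$ computes a $g$-universal scheme.*
2. *$A$ computes a scheme that 1-calibrates every computable calendar rule (with $D=\Delta(S)$).*

The proofs are in Section 4.

## 3 Discussion

We comment on what a calibrated forecaster must know, on the format of the forecasts, and on the scope of the results.

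### 3.1 Knowledge of the Rules

SSV conclude that calibration does not certify knowledge of the process generating the data. Proposition 1 shows that it does require knowledge of the audits. Their construction starts from an enumeration of the rules, and any other construction produces a scheme from which a list containing all of them can be computed.

This does not mean that the forecaster can solve the halting problem. By the low basis theorem of Jockusch and Soare (1972), some oracles of PA degree cannot.

Propositions 1 and 3 also locate the source of the difficulty. It takes rules that may be arbitrarily sparse and that react to something, either past outcomes or the current forecast. If one imposes an unbounded floor, or allows only subsequences fixed in advance, a weaker oracle is enough.

### 3.2 Real-Valued Forecasts

The refutations use the scheme only to name, after each binary word, an outcome in $\{0,1\}$ whose mean forecast is at most $1/2$. Suppose that the oracle can merely approximate the mean forecasts to any given precision. It can then name an outcome whose mean forecast is at most $2/3$. All the refutations therefore hold for such schemes, with $2/3$ in place of $1/2$ in Definition 4.

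### 3.3 Scope

The results concern computability and say nothing about running time. Apart from condition 3 of Proposition 1, they use the requirement of SSV that the scheme succeed on every path. For unbounded floors we determine how the classes of sufficient oracles are ordered, but we do not identify these classes with previously studied ones.

## 4 Proofs of the Results

### 4.1 Preliminary results

Fix a computable enumeration $q_0,q_1,\dots$ of the rational forecasts, without repetition. A *test* is a $\{0,1\}$-valued function $\gamma(u,q)$ of a word and a rational forecast. It is active in period $t$ if $\gamma(s^{t-1},f_t)=1$. We define $N_T(\gamma)$ and $E_T(\gamma)$ as for rules.

**Lemma A1** *Suppose that $A$ computes finite lists $G_0,G_1,\dots$ of tests, meaning both their lengths and the values of their members. Assume that no test in $G_k$ is active before period $2^k$, and that $\log(1+|G_k|)=o(2^k)$.*

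*Then $A$ computes a scheme that uses only $q_0,\dots,q_{t-1}$ in period $t$ and has the following property. On every path, almost surely, for every $\varepsilon>0$ there are finite numbers $\beta_k\ge0$ with $\beta_k=o(2^k)$ and*

$$\|E_T(\gamma)\|\le\varepsilon N_T(\gamma)+\beta_k\qquad\text{for all }k,\ \gamma\in G_k\text{ and }T.$$

**Proof:** For $l\ge2$ put $\eta_l=2^{-l}$. Compute $t_2<t_3<\cdots$ such that every forecast is within $\eta_l$ of one of $q_0,\dots,q_{t_l-1}$. For each $k$, $\gamma\in G_k$, $l\ge2$, $y\in S$ and choice of sign, put

$$W_T=\frac{2^{-k-l}}{|G_k|}\prod_{t=t_l}^T(1+x_t),\qquad x_t=\eta_l\,\gamma(s^{t-1},f_t)\Bigl(\pm\bigl(I(s_t)-f_t\bigr)_y-\eta_l\Bigr).$$

Empty products equal one. Since $|x_t|\le\frac54\eta_l<\frac12$, every $W_T$ is positive. Let $V_T$ be their sum. Then $V_0$ is finite.

Only the finitely many terms with $2^k\le t$ and $t_l\le t$ can change in period $t$. Given the history, $V_t-V_{t-1}$ is therefore a rational number $\Gamma(f_t,s_t)$ that $A$ computes.

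Let $p\in\Delta(S)$, and let $q$ be nearest to $p$ among $q_0,\dots,q_{t-1}$. Then $\|p-q\|\le\eta_l$ whenever $t_l\le t$, so $\sum_i p_i\Gamma(q,i)\le0$. By the minimax theorem, there is a distribution $\nu$ on $q_0,\dots,q_{t-1}$ with

$$\sum_q\nu(q)\Gamma(q,i)\le0\qquad\text{for all }i\in S.$$

This system has rational coefficients, so it has a rational solution. The scheme searches for one and uses it.

On any fixed path, $V_T$ is a nonnegative supermartingale. Almost surely it is bounded by some $V\ge1$. We have $\ln(1+x_t)\ge x_t-x_t^2$ and $x_t^2\le2\eta_l^2\gamma(s^{t-1},f_t)$. Taking logarithms in $W_T\le V$, and allowing for the periods before $t_l$, we obtain

$$\|E_T(\gamma)\|\le3\eta_lN_T(\gamma)+t_l+\eta_l^{-1}\ln\bigl(V2^{k+l}|G_k|\bigr).$$

Choose $l$ with $3\eta_l\le\varepsilon$. ∎

Two sets of words $F,F'$ define a test $\gamma_{F,F'}$, which equals one at $(u,q_j)$ exactly when $u\in F$ and $1^j\in F'$. On rational forecasts, every computable rule $C^D$ has this form with $F$ and $F'$ computable.

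For an unbounded floor $g$ and $k\ge0$, put

$$\tau_k=\min\{T:g(T)\ge2^k\}.$$

Then $\tau_0=1$ and $\tau_k\ge2^k$. *Epoch $k$* consists of the periods $\tau_k\le t<\tau_{k+1}$, and may be empty. A *$k$-table* is a set of words of length less than $\tau_{k+1}$. The $k$-table of a set $F$ consists of its words of those lengths.

**Lemma A2** *Let $g$ be an unbounded floor. Suppose that $A$ computes finite lists $Y_k$ of $k$-tables with $\log(1+|Y_k|)=o(2^k)$. Suppose also that, for every computable set of words, its $k$-table is in $Y_k$ for all large $k$. Then $A$ computes a $g$-universal scheme.*

**Proof:** Let $G_k$ consist of the tests $\gamma_{F,F'}$ with $F,F'\in Y_k$, switched off outside epoch $k$. Apply Lemma A1.

Fix a computable rule. In period $t$ the scheme uses only forecasts $q_j$ with $j<t$. So there is $k_0$ such that, in each epoch $k\ge k_0$, the rule agrees with a test in $G_k$. For $T$ in epoch $k$, summing over epochs gives

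$$\|E_T\|\le\tau_{k_0}+\varepsilon N_T+\sum_{i\le k}\beta_i .$$

The last sum is $o(2^k)$, and $g(T)\ge2^k$. Since $\varepsilon$ is arbitrary, the rule is $g$-calibrated. ∎

We turn to refutations. The *predictor* of a scheme is the following function $\pi$ on binary words: $\pi(u)=0$ if the mean forecast of outcome 1 after $u$ is at most $1/2$, and $\pi(u)=1$ otherwise. In both cases the outcome $1-\pi(u)$ has mean forecast at most $1/2$. We say that $\pi$ *misses $v$ after $x$* if

$$\pi(xv_1\cdots v_{i-1})=1-v_i\qquad\text{for all }1\le i\le|v|.$$

A *key* consists of computable sequences of integers $a_j\ge0$ and $m_j\ge1$, for $j\ge1$, and a total computable function $R(u,j,z)\in\{0,1\}^{m_j}$. Here $u$ is any binary word and $z\in\{0,1\}^{a_j}$.

**Lemma A3** *Fix a scheme with predictor $\pi$, a floor $h$, a key and $\delta>0$. Suppose that for every binary word $u$ there are $j$ and $z$ such that, with $x=u1^j0z$,*

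$$\pi\text{ misses }R(u,j,z)\text{ after }x,\qquad\text{and}\qquad m_j\ge\delta\,h(|x|+m_j).$$

*Then the scheme is $h$-refuted.*

**Proof:** A *round* is a binary word $1^j0zv$ with $|z|=a_j$ and $|v|=m_j$. No round is a proper prefix of another. Hence a word splits in at most one way into complete rounds followed by an incomplete one, and the splitting is computable.

For $y\in\{0,1\}$, let $C_y$ consist of the binary words $u1^j0zv'$ such that $u$ is a concatenation of rounds, $|z|=a_j$, $|v'|<m_j$, and letter $|v'|+1$ of $R(u,j,z)$ is $y$. These two rules are computable.

Build a path from the empty word by repeatedly replacing $u$ with $u1^j0z\,R(u,j,z)$, where $j,z$ are given by the hypothesis. Whenever $C_y$ is active on this path, $y$ occurs and has mean forecast at most $1/2$.

At the end $T$ of each round, $N_T(C_0)+N_T(C_1)\ge\delta h(T)$, and this sum tends to infinity. One of the two rules contributes at least half of the sum at infinitely many of these times. That rule satisfies Definition 4. ∎

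### 4.2 Proof of Proposition 1

We use the following published result.

**Theorem (Jockusch 1972)** *An oracle computes a sequence of sets of integers, uniformly, among which every computable set occurs if and only if it is high or has PA degree.*

The sequence may also contain sets that are not computable. Words may be used in place of integers.

*4 implies 1.* Take such a sequence of sets of words, and enumerate the pairs $(F,F')$ of its members. Let $G_k$ contain only the test of the $k$th pair, switched off before period $2^k$. Every computable rule agrees with one of these tests from some period on. By Lemma A1, almost surely $\|E_T\|\le\varepsilon N_T+O(1)$ for every $\varepsilon>0$.

Clearly 1 implies 2 and 3.

*2 implies 4, and the last assertion.* Suppose that 4 fails, and let $\pi$ be the predictor of a scheme computed by $A$. The sets $\{j\ge1:\pi(u1^j0)=1\}$, indexed by the binary words $u$, are uniformly computable from $A$. By Jockusch's theorem, some computable set $J$ of positive integers differs from all of them.

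Take the key with $a_j=0$ and $m_j=1$ whose value is 1 exactly when $j\in J$. By Lemma A3 with $h=1$ and $\delta=1$, the scheme is 1-refuted.

*3 implies 4.* Let $D_1$ be the set of forecasts giving outcome 1 probability at most $1/2$, and let $D_0$ be its complement. Fix a computable binary path $s$. Let $C_y$ be the calendar rule that is active in the periods with $s_t=y$.

On $s$, each activation of $C_y^{D_y}$ adds at least $1/2$ to the $y$-coordinate of $E_T$. So both rules are almost surely active only finitely often. It follows that $\Pr(f_t\in D_{s_t})\to0$.

Put $\pi'(u)=0$ if the forecast after $u$ lies in $D_1$ with probability greater than $1/2$, and $\pi'(u)=1$ otherwise. Then $\pi'(s^{t-1})=s_t$ for all large $t$. For each binary word $u$, form the path that begins with $u$ and then follows $\pi'$ forever. These paths are uniformly computable from $A$ and include every computable binary path. Jockusch's theorem gives 4. ∎

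### 4.3 Description of the oracles

The oracles of Propositions 2 and 3 are sequences of lists. The entries of the $k$th list are drawn from a family $B_k$ of finite sets of words.

- For Proposition 2, $B_k$ is the family of $k$-tables of a fixed unbounded floor $g$.
- For Proposition 3, $B_k$ is the family of all sets of at most $2^k$ words.

This subsection applies to both choices. For integers $c\ge1$ put

$$L_c(k)=2^{\lfloor2^k/c\rfloor}.$$

This is nonincreasing in $c$, and nondecreasing and unbounded in $k$.

**Catalogues.** A *catalogue* is a sequence $X=(X_0,X_1,\dots)$ in which $X_k$ is an ordered list of at most $L_1(k)$ members of $B_k$. Repetitions are allowed. The *width* of $X$ is $\sup_k|X_k|$. Its *stem* of length $r$ is $X|r=(X_0,\dots,X_{r-1})$. Stems are finite objects, and they can be enumerated effectively.

As an oracle, $X$ answers two kinds of question: whether $X_k$ has an $i$th entry, and whether a given word belongs to that entry. For absent entries the second answer is no. This identifies the set $\mathcal X$ of catalogues with a set of infinite binary sequences.

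A set of binary sequences is *effectively open* if it is the union of a computably enumerable family of cylinders. Its complement is *effectively closed*. The set $\mathcal X$ is effectively closed, since any violation of its definition shows in finitely many answers. So are the set of catalogues with a given stem and the set of catalogues of width at most $w$, uniformly in the stem and in $w$. By compactness, if an effectively closed set is contained in an effectively open one, a finite search confirms this.

**Enlargements.** A *level* is a pair of integers $\lambda=(r,c)$ with $r\ge0$ and $c\ge1$. Levels are ordered coordinatewise. Put

$$\mathcal X_\lambda=\{X\in\mathcal X:|X_k|\le L_c(k)\text{ for all }k\ge r\}.$$

Write $Z\le_\lambda X$ if $X\in\mathcal X_\lambda$, $X|r=Z|r$, and each $Z_k$ is a subsequence of $X_k$. This relation is reflexive and transitive on $\mathcal X_\lambda$. Directly from the definitions,

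$$\mu\ge\lambda,\quad Z\in\mathcal X_\lambda,\quad Z\le_\mu X\qquad\Longrightarrow\qquad Z\le_\lambda X. \tag{1}$$

For a set $O$, let $O^\lambda$ be the set of $Z\in\mathcal X_\lambda$ such that $Z\le_\lambda X$ for some $X\in O$.

**Lemma A4** *Let $O$ be effectively open. If $Z\in O^\lambda$, the witness $X$ can be chosen to differ from $Z$ in only finitely many lists. Moreover, $O^\lambda$ is the intersection of $\mathcal X_\lambda$ with an effectively open set, uniformly in $O$ and $\lambda$.*

**Proof:** Membership of a witness in $O$ is guaranteed by finitely many of its lists. Replacing all later lists by those of $Z$ proves the first assertion.

Such a witness is obtained from $Z$ by a finite instruction. For finitely many $k\ge r$, the instruction gives a template of length at most $L_c(k)$, made of members of $B_k$ and blanks. It applies to $Z$ if the number of blanks in each template is $|Z_k|$. The blanks are then filled with the entries of $Z_k$, in order.

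The instructions can be enumerated effectively. Whether one applies is decided by finitely many answers of $Z$, and so is each answer of the resulting catalogue. Hence the set of $Z$ that some instruction sends into $O$ is effectively open relative to $\mathcal X_\lambda$. ∎

**Conditions.** A *condition* is a pair $(\lambda,Q)$ such that:

- $Q\subseteq\mathcal X_\lambda$ is effectively closed;
- $Z\in Q$ and $Z\le_\lambda X$ imply $X\in Q$;
- $Q$ contains a catalogue of finite width.

A condition $(\mu,Q')$ *extends* $(\lambda,Q)$ if $\mu\ge\lambda$ and $Q'\subseteq Q$. We refer to members of $Q$ as members of the condition. The pair $((0,1),\mathcal X)$ is a condition.

Let $\mu=(r',c')\ge\lambda$, and let $Z\in Q\cap\mathcal X_\mu$ have finite width. Put

$$Q[Z,\mu]=\{X\in Q\cap\mathcal X_\mu: X|r'=Z|r'\}.$$

By (1), $(\mu,Q[Z,\mu])$ is a condition extending $(\lambda,Q)$.

Let $\Phi$ be an oracle program that takes binary words as inputs and outputs a bit whenever it halts. Let $H_T$ be the effectively open set of $X$ such that $\Phi^X$ halts on all binary words of length at most $T$. We say that $\Phi$ *survives* $(\lambda,Q)$ if, for all $T$ and all $\mu\ge\lambda$, every member of $Q\cap\mathcal X_\mu$ of finite width belongs to $H_T^\mu$.

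**Lemma A5** *Let $(\lambda,Q)$ be a condition, with $\lambda=(r,c)$.*

1. *For every $c'\ge c$ it has an extension whose level has second coordinate $c'$.*
2. *Let $\phi(k)\in B_k$ be a computable sequence of explicitly given finite sets. There is an extension in all of whose members $\phi(k)$ is an entry of the $k$th list for all large $k$.*
3. *If $O$ is effectively open and $Q\cap O^\lambda$ has a member of finite width, there is an extension all of whose members lie in $O$.*
4. *If $\Phi$ does not survive the condition, there is an extension on none of whose members $\Phi$ is total.*

**Proof:** For parts 1 and 2, take $Z\in Q$ of finite width $w$.

For part 1, choose $r'\ge r$ with $L_{c'}(r')\ge w$, and use $Q[Z,(r',c')]$.

For part 2, choose $r'\ge r$ with $L_c(r')\ge w+1$. Keep those members of $Q[Z,(r',c)]$ in which $\phi(k)$ is an entry of the $k$th list for every $k\ge r'$. For each $k$, this requirement is a finite union of effectively closed sets, uniformly in $k$. It is preserved under enlargement. Appending $\phi(k)$ to $Z_k$ for all $k\ge r'$ gives a member of finite width.

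For part 3, Lemma A4 gives $X\in Q\cap O$ of finite width. For large $r'$, every catalogue with stem $X|r'$ lies in $O$. Use $Q[X,(r',c)]$.

For part 4, let $T$, $\mu$ and $Z$ witness that $\Phi$ does not survive. Put $Q'=Q[Z,\mu]\setminus H_T^\mu$. This set contains $Z$, and it is effectively closed by Lemma A4. It is closed under $\le_\mu$-enlargement by transitivity, and it is disjoint from $H_T$ by reflexivity. ∎

The next lemma is the central step. If a program survives, a machine with no oracle can name a word that the program can be made to miss. Let $M(x,v)$ be the effectively open set of $X$ such that $\Phi^X$ halts on the relevant inputs and misses $v$ after $x$.

**Lemma A6** *Suppose that $\Phi$ survives $(\lambda,Q)$. There is an algorithm, using no oracle, with the following behavior. Its input is a level $\mu=(k,c')\ge\lambda$, a stem $\sigma$ of length $k$, a binary word $x$, and integers $w,m\ge1$ with*

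$$2^mw\le L_{c'}(k).$$

*Its output is a word $v\in\{0,1\}^m$ such that*

$$P:=\{Z\in Q: Z|k=\sigma\text{ and }Z\text{ has width at most }w\}\subseteq M(x,v)^\mu. \tag{2}$$

**Proof:** We first show that some $v$ satisfies (2). Otherwise, for each of the $2^m$ words $v$, choose $Z^v\in P\setminus M(x,v)^\mu$.

Let $Z$ have stem $\sigma$, and for $i\ge k$ let $Z_i$ be the concatenation of all the lists $Z_i^v$. These concatenations have length at most $2^mw\le L_{c'}(i)$. So $Z$ has finite width, and $Z^v\le_\mu Z$ for every $v$. By (1), $Z\in Q$.

Since $\Phi$ survives, there is $X\in H_{|x|+m}$ with $Z\le_\mu X$. Define $v$ letter by letter by

$$v_i=1-\Phi^X(xv_1\cdots v_{i-1}).$$

Then $X\in M(x,v)$ and $Z^v\le_\mu X$. This contradicts the choice of $Z^v$.

The set $P$ is contained in $\mathcal X_\mu$ and is effectively closed, uniformly in the input. By Lemma A4 and compactness, (2) is confirmed by a finite search whenever it holds. Run these searches in parallel for all $v$, and output the first word confirmed. ∎

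Call a set $U$ *attainable below* a condition if every extension of that condition has a further extension all of whose members lie in $U$.

**Lemma A7** *Suppose that to each program $\Phi$, and each condition that it survives, we assign countably many sets attainable below that condition. Then there is a catalogue $A$ such that:*

1. *$\log(1+|A_k|)=o(2^k)$;*
2. *for every sequence $\phi$ as in Lemma A5, $\phi(k)$ is an entry of $A_k$ for all large $k$;*
3. *if $\Phi^A$ is total, then $\Phi$ survives some condition for which $A$ lies in all the assigned sets.*

**Proof:** We build a sequence of conditions, each extending the last, by carrying out one task at a time. There is a task for each value of $c'$ and for each $\phi$. These are handled by parts 1 and 2 of Lemma A5; nothing is needed if the level already has second coordinate at least $c'$.

There is also a task for each program $\Phi$. If $\Phi$ does not survive the current condition, apply part 4 of Lemma A5. If it does, create a new task for each assigned set, namely to pass to an extension inside that set. By attainability, this can be done at any later stage.

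There are countably many tasks, and we interleave them so that each is eventually carried out. The construction need not be effective. The sets $Q$ are nonempty, compact and decreasing, so they have a common member $A$.

For every $c'$ we have $|A_k|\le L_{c'}(k)$ for all large $k$, which gives property 1. Properties 2 and 3 follow from the corresponding tasks. ∎

### 4.4 Proof of Proposition 2

If $g$ is bounded, then $g=O(h)$ for every floor $h$, and any oracle of PA degree works by Proposition 1. Assume that $g$ is unbounded, and let $B_k$ be the family of its $k$-tables.

Let $h$ be a floor for which $g=O(h)$ fails, and let $\Phi$ survive a condition $(\lambda,Q)$ with $\lambda=(r,c)$. We construct a key and the sets to be used in Lemma A7.

**The lengths.** If $h(\tau_k)\ge\delta2^k$ held for some $\delta>0$ and all $k$, then every $T$ in epoch $k$ would satisfy $g(T)<2^{k+1}\le2h(T)/\delta$. Hence $\liminf_k h(\tau_k)/2^k=0$.

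We can therefore compute integers $k_j\ge j$, for $j\ge1$, such that

$$j\,2^{m_j}\le L_j(k_j),\qquad\text{where } m_j=h(\tau_{k_j}). \tag{3}$$

Put $a_j=(n+3)\tau_{k_j}$. When $j$ is fixed we write $\tau=\tau_{k_j}$. Note that $j\le k_j\le\tau$ and $m_j\le\tau$.

If $|u|\le j$, $|z|=a_j$ and $x=u1^j0z$, then $|x|+m_j\le(n+7)\tau$. Since $h(2T)=O(h(T))$, there is $\delta>0$, depending only on $h$ and $n$, such that

$$m_j\ge\delta\,h(|x|+m_j). \tag{4}$$

**The key.** For $j<\max\{r,c\}$, let $R(u,j,z)$ be the word of $m_j$ zeros. Now fix $u$ and $j\ge\max\{r,c\}$.

Let $\Sigma_j$ be the finite set of stems of length $k_j$ whose lists have at most $j$ entries. Each entry is a set of words of length less than $\tau$, and there are fewer than $n^\tau$ such words. So each of the $jk_j$ places in a stem can be filled, or left empty, in at most $2^{n^\tau}$ ways. Since $jk_j\le4^\tau$ and $n\le2^n$,

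$$|\Sigma_j|\le2^{jk_jn^\tau}\le2^K,\qquad\text{where }K=2^{(n+2)\tau}.$$

For each $\sigma\in\Sigma_j$ and $z\in\{0,1\}^{a_j}$, apply Lemma A6 with $\mu=(k_j,j)$, $w=j$, $m=m_j$ and $x=u1^j0z$. This is allowed by (3). Call the output $v(\sigma,z)$.

The key cannot depend on $\sigma$, because a computable rule has no access to the stem of the oracle. It is enough, however, that for each $\sigma$ the key agree with $v(\sigma,z)$ at some $z$, since the path can then announce that $z$.

Choose a function from $\{0,1\}^{a_j}$ to $\{0,1\}^{m_j}$ uniformly at random. For a given $\sigma$, the probability that it differs from $v(\sigma,\cdot)$ everywhere is

$$(1-2^{-m_j})^{2^{a_j}}\le\exp(-2^{a_j-m_j})\le e^{-K}.$$

As $2^Ke^{-K}<1$, some function agrees somewhere with each $v(\sigma,\cdot)$, $\sigma\in\Sigma_j$. Let $R(u,j,\cdot)$ be the first such function. It is found by a finite search, so $R$ is total and computable.

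**The attainable sets.** For each binary word $u$, put

$$U_{h,u}=\bigcup_{j\ge\max\{1,|u|\}}\ \bigcup_{z\in\{0,1\}^{a_j}}M\bigl(u1^j0z,\,R(u,j,z)\bigr).$$

Let $(\lambda',Q')$ extend $(\lambda,Q)$, and take $Z\in Q'$ of finite width. Choose $j$ at least as large as $|u|$, the width of $Z$, and both coordinates of $\lambda'$. Then $\sigma=Z|k_j$ belongs to $\Sigma_j$, so $R(u,j,z)=v(\sigma,z)$ for some $z$.

Write $O=M(u1^j0z,R(u,j,z))$. Since $Z\in Q$, inclusion (2) gives $Z\in O^{(k_j,j)}$. By (1), $Z\in O^{\lambda'}$. Part 3 of Lemma A5 now gives an extension of $(\lambda',Q')$ inside $O\subseteq U_{h,u}$. Thus $U_{h,u}$ is attainable below $(\lambda,Q)$.

**Conclusion.** There are countably many floors and words. Apply Lemma A7 with all the sets $U_{h,u}$, and let $A$ be the resulting catalogue.

Each entry of $A_k$ is a subset of a known finite set, so the oracle $A$ computes its lists explicitly. Properties 1 and 2 of Lemma A7, together with Lemma A2, show that $A$ computes a $g$-universal scheme. This scheme is $h$-universal whenever $g=O(h)$.

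Suppose instead that $g=O(h)$ fails, and take any scheme computed by $A$. Its predictor is a total function $\Phi^A$. By property 3 of Lemma A7, there is a key as above for which $A\in U_{h,u}$ for every $u$. Together with (4), this is the hypothesis of Lemma A3. So the scheme is $h$-refuted. ∎

### 4.5 Proof of Proposition 3

Let $B_k$ be the family of sets of at most $2^k$ words. Suppose that $\Phi$ survives $(\lambda,Q)$.

Enumerate effectively all triples $(\mu_j,\sigma_j,w_j)$, $j\ge1$, such that $\mu_j=(k,c')\ge\lambda$, $\sigma_j$ is a stem of length $k$, and $2\le2w_j\le L_{c'}(k)$. Take $a_j=0$ and $m_j=1$, and omit the empty argument $z$. Let $R(u,j)$ be the output of Lemma A6 for the $j$th triple, with $x=u1^j0$ and $m=1$. Put

$$U_u=\bigcup_jM\bigl(u1^j0,R(u,j)\bigr).$$

This set is attainable below $(\lambda,Q)$. Indeed, let $((r',c'),Q')$ be an extension, and let $Z\in Q'$ have width at most $w$, where $w\ge1$. Choose $k\ge r'$ with $2w\le L_{c'}(k)$, and let $j$ be the index of $((k,c'),Z|k,w)$. Then (2), (1) and part 3 of Lemma A5 give a further extension inside $U_u$.

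Let $A$ be the catalogue that Lemma A7 gives for these sets. By Lemma A3, every scheme computed by $A$ is 1-refuted. By Proposition 1, $A$ is neither high nor of PA degree.

*Part 1.* Let $g$ be an unbounded floor. For each $k$, number its finitely many $k$-tables effectively, and code the $i$th table by the word $1^i$. Let $Y_k$ list the tables whose code belongs to some entry of $A_k$. Then $A$ computes $Y_k$, and $|Y_k|\le2^k|A_k|$, so $\log(1+|Y_k|)=o(2^k)$.

For a computable set $F$, let $\phi(k)$ be the set whose only member is the code of the $k$-table of $F$. By property 2 of Lemma A7, this table is in $Y_k$ for all large $k$. Lemma A2 gives a $g$-universal scheme.

*Part 2.* For each entry $F$ of $A_k$, put into $G_k$ the test that is active in period $t$ exactly when $t\ge2^k$ and $1^t\in F$. Apply Lemma A1.

Consider a computable calendar rule with infinitely many active periods $p_1<p_2<\cdots$. Put

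$$\phi(k)=\{1^{p_i}:2^k\le i<2^{k+1}\}\in B_k.$$

For all large $k$ this set is an entry of $A_k$, and its periods satisfy $p_i\ge i\ge2^k$. So, with finitely many exceptions, the active periods of the rule are partitioned among tests, one from each $G_k$ with $k$ large.

When $2^k\le N_T<2^{k+1}$, none of these tests with index above $k$ has yet been active. Therefore, almost surely, for every $\varepsilon>0$,

$$\|E_T\|\le O(1)+\varepsilon N_T+\sum_{i\le k}\beta_i=\varepsilon N_T+o(N_T).$$

Hence the rule is 1-calibrated. ∎
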